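# Sharp approximation thresholds for stochastic bilevel truss design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of stochastic bilevel truss topology design under a volume constraint. The material is deterministic, and the loads, the contact conditions and the cost involve a fixed number of displacement coordinates. The problem has a natural semidefinite relaxation, in which a structure may respond more softly than it really does. We prove that this relaxation is optimal in the worst case: for every continuous coercive cost, any gap between the relaxed and the true optimal value on a single truss yields an arbitrarily close, strongly NP-hard gap on plane trusses.

Suppose further that there is no contact, that the loads span the coordinates concerned, and that the cost is convex, efficiently computable, zero at the origin and positive elsewhere. Unless P = NP, the best polynomial-time approximation ratio, allowing an arbitrarily small additive error, is then exactly the largest factor by which stiffening a structure can increase its cost. For the mean-square displacement this ratio is $(1+\sqrt\kappa)^4/(8\sqrt\kappa(1+\kappa))$, where $\kappa$ is the condition number of the second-moment matrix of the load. For a nonzero deterministic load on one node of a plane truss, no constant ratio is possible.

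## 1 Introduction

We ask which structural design objectives can be optimized efficiently, and how well the others can be approximated. The setting is the topology design of a linear–elastic truss under random loads.

Christiansen, Patriksson and Wynter (2001) formulate this task as a stochastic bilevel program. The upper level distributes material so as to minimize an expected cost, and the lower level finds the equilibrium in each scenario. They point out that the two levels can be merged when the cost is the compliance, while other costs leave a non-convex problem. They then minimize the expected squared displacement by a subgradient heuristic. This raises two questions. Is the difficulty intrinsic, or could another formulation remove it? And what can be guaranteed about a computed design? Dalklint et al. (2024) single out the second question as a major one for topology optimization in general.

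We answer both questions for volume-constrained design with a deterministic material, when the loads, the contact conditions and the cost involve a fixed number of displacement coordinates, called *ports*. The rest of the ground structure is arbitrary. The results are as follows.

1. A semidefinite relaxation marks the limit of efficient computation. If its value is below $t_0$ on one truss whose optimal value exceeds $t_1>t_0$, then it is NP-hard to distinguish optimal values below $t_0$ from those above $t_1$. This holds for every continuous coercive cost, with or without contact at the ports (Theorem 2.4 and Corollary 2.5).
2. For contact-free problems whose cost is a positive convex function of the flexibility matrix (Assumption 3.1), we find the exact approximation threshold. In particular, unless P = NP, such a problem is solvable to arbitrary accuracy in polynomial time if and only if a stiffer response never costs more (Theorem 3.2).
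3. For the mean-square port displacement without contact, the threshold is an explicit function of the anisotropy of the load. It equals $1$ for isotropic loads, and is infinite for a nonzero deterministic load when there are at least two ports (Theorem 4.1 and Proposition 4.2). In this sense, randomness makes the bilevel problem easier.

We first state the problem and review earlier work. Section 2 introduces the relaxation and proves its optimality. Section 3 gives the matching algorithms, and Section 4 evaluates the threshold in two cases.

### 1.1 The design problem

A *ground structure* $G$ consists of rational positive semi-definite $m\times m$ matrices $K_1,\dots,K_n$ whose sum is positive definite. A design is a vector of member volumes in
$$\mathcal X:=\{\,x\in\mathbb R^n\mid x\ge0,\ 1^Tx\le1\,\},$$
and its stiffness matrix is $K(x):=\sum_i x_iK_i$. We say that $G$ has *rank one* if $K_i=b_ib_i^T$ with rational vectors $b_i$. We then write $B:=[b_1,\dots,b_n]$ and call $b_i^Ty$ the strain of member $i$ under the displacement $y$.

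A truss with rational nodes and unit Young's modulus has rank one. A *plane truss* has its nodes in $\mathbb R^2$, and some of them are fixed supports. As is usual for ground structures, bars may cross without being joined.

The ports are the first $k$ displacement coordinates, and $P:\mathbb R^m\to\mathbb R^k$ is the projection onto them. The *condensed stiffness matrix* $A(x)\succeq0$ is defined by
$$z^TA(x)z:=\min\{\,y^TK(x)y\mid Py=z\,\}.\tag{1}$$
The right-hand side is concave, nondecreasing and positively homogeneous in $x$. It is upper semicontinuous, being an infimum of linear functions. It is also lower semicontinuous, since for each $\eta>0$ all nonnegative $x'$ near $x$ satisfy $x'\ge(1-\eta)x$. Hence the *attainable set*
$$\mathcal A(G):=\{\,A(x)\mid x\in\mathcal X\,\}$$
is compact. If $G$ has rank one and $K(x)\succ0$, the principle of minimum complementary energy reads
$$F^TA(x)^{-1}F=\min\Big\{\sum_i q_i^2/x_i\ \Big|\ Bq=P^TF\Big\},\tag{2}$$
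where members of zero volume are omitted. In a truss, $q_i$ is the tension of bar $i$ times its length.

Consider finitely many scenarios $\ell$, with probabilities $\pi_\ell>0$, loads $F_\ell\in\mathbb R^k$, and nonempty contact polyhedra $\{z\mid C_\ell z\le g_\ell\}$. Let $f:\mathbb R^k\to\mathbb R$ be continuous and coercive. The stochastic bilevel problem is
$$\underset{x\in\mathcal X,\ (y_\ell)}{\text{minimize}}\quad\sum_\ell\pi_\ell f(Py_\ell),\tag{3a}$$
$$\text{subject to}\quad y_\ell\in\arg\min\{\tfrac12y^TK(x)y-F_\ell^TPy\mid C_\ell Py\le g_\ell\}\quad\text{for all }\ell.\tag{3b}$$

By (1), the equilibrium port displacements are the minimizers of $\frac12z^TA(x)z-F_\ell^Tz$ over the contact polyhedron. The cost of a design is therefore a function $\Phi(A(x))$, equal to $+\infty$ if some scenario has no equilibrium. The function $\Phi$ is lower semicontinuous, because $f$ is coercive and limits of equilibria are equilibria. It is continuous at positive definite matrices, where the equilibria are unique and vary continuously.

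More generally, a *criterion* is any lower semicontinuous function $\Phi$ from the positive semi-definite $k\times k$ matrices to $\mathbb R\cup\{+\infty\}$ that is finite and continuous on the positive definite ones. We put
$$\operatorname{opt}(G):=\min\{\,\Phi(A)\mid A\in\mathcal A(G)\,\}.$$
Throughout, $k$ and $\Phi$ are fixed and $G$ is the input. *Strongly NP-hard* means that the node coordinates produced by the reduction have polynomially bounded numerators and a polynomially bounded common denominator. Matrix norms are spectral norms.

We next summarize the related work. Convex formulations of compliance problems are classical (Ben-Tal and Bendsøe, 1993; Ben-Tal and Nemirovski, 1997), and monotone convex criteria are likewise standard in experimental design (Pukelsheim, 1993). Relaxing a Schur complement equation to an inequality is also a known device; Ma et al. (2024) use it for trusses under harmonic loads. Dambrine et al. (2015) show that expected quadratic costs depend only on the first two moments of the load. Angeris et al. (2021) and Dalklint et al. (2024) compute Lagrangian bounds for non-convex design problems.

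On the negative side, Yates et al. (1982) prove that truss design with discrete member sizes is NP-hard. Angeris et al. (2021) prove NP-hardness for state equations with an arbitrary affine dependence on the design; their matrices are not stiffness matrices. We know of no earlier approximation threshold for displacement costs with continuous bar volumes.

That every gap of a semidefinite relaxation can be turned into a hardness result is the theme of Raghavendra (2008), who proves it for constraint satisfaction by a reduction from Unique Games. Our reduction is of a different kind and starts from vertex cover. One of its steps is related to the synthesis of spring networks with a prescribed response (Camar-Eddine and Seppecher, 2003; Guevara Vasquez et al., 2011). There, one response is realized by choosing the springs. Here, the whole set of responses available to an optimizer must be controlled.

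## 2 The relaxed model

We enlarge the attainable set by admitting every response that is softer than an attainable one:
$$\mathcal R(G):=\{\,A\mid 0\preceq A\preceq A(x)\text{ for some }x\in\mathcal X\,\}.$$
By (1), the condition $A\preceq A(x)$ is the linear matrix inequality $P^TAP\preceq K(x)$. Thus $\mathcal R(G)$ is compact and convex. The relaxed value
$$\operatorname{rel}(G):=\inf\{\,\Phi(A)\mid A\in\mathcal R(G),\ A\succ0\,\}$$
is a lower bound on the cost of every design for which $A(x)$ is nonsingular.

We shall attach to $G$ a device that can add arbitrary flexibility at the ports, provided that a given graph has a small vertex cover. If there is no such cover, everything the device does can be imitated by thinning the members of $G$. Two difficulties arise: the device must be an actual truss, and the optimizer controls all of its bars. The next two subsections deal with them in turn.

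### 2.1 Realization by plane trusses

**PROPOSITION 2.1** (Realization). *Let $G$ have rank one, and let $D$ be a positive integer such that the vectors $Db_i$ are integral, with entries bounded by $H$ in absolute value. One can construct in polynomial time a plane truss with the same attainable set as $G$. Its coordinates have numerators and a common denominator bounded by a polynomial in $n,m,D,H$. No node lies in the interior of a bar, and the attainable set is unchanged if the volume constraint is made an equality. If $k=2$, the ports are the two displacements of one node.*

*Proof:* Append one or two coordinates, so that $m$ is even. For each of them append a member whose vector is the corresponding unit vector. These members have no influence on $A(x)$, so $\mathcal A(G)$ is unchanged. We keep the letters $n,m$ for the new dimensions.

For $j=1,\dots,m/2$, place a *hub* at $O_j:=(2n(j-1),0)$. Its displacements are $y_{2j-1}$ and $y_{2j}$. Define integers $\gamma_{j,r}$, $r=1,\dots,2n$, by
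$$D\,(b_{i,2j-1},\,b_{i,2j})=\gamma_{j,2i-1}\,(2i-1,1)+\gamma_{j,2i}\,(2i,1).$$
This is possible because the two vectors on the right have determinant $-1$.

Place a *relay* at each point $O_j+(r,1)$, and assign it to member $\lceil r/2\rceil$. The relays have the distinct abscissae $1,\dots,nm$. Join each relay to its hub by a *spoke*, and by a horizontal *strut* to a support at distance $1/2$ on its right.

For each member $i$, draw a polygonal *cable* of ordinary bars between supports at the abscissae $0$ and $nm+1$. It has one vertex above each of the $m$ relays of member $i$. Its first segment is horizontal, and its slope increases by $\gamma_{j,r}$ above the relay $(j,r)$. Position the cables so that their vertices have integer heights and they lie in disjoint horizontal strips above the relays. Join each cable vertex to its relay by a vertical *hanger*. No node lies in the interior of a bar. We call the cable, hangers, struts and spokes of member $i$ its *linkage*.

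Let a load act on the hubs only. Equilibrium at the vertices of cable $i$ says that its tension has a constant horizontal component $h_i$, and that the hanger at $(j,r)$ has tension $\gamma_{j,r}h_i$. Equilibrium at the relay then determines the forces in the strut and the spoke. The spoke exerts the force $\gamma_{j,r}h_i\,(r,1)$ on the hub. With $q_i:=-Dh_i$, equilibrium at the hubs says that $Bq$ equals the load. The equilibrium force systems of the truss thus correspond bijectively to those of $G$.

In particular, the self-stresses form a space of dimension $n-m$. The truss has $n(4m+1)$ bars and $4nm+m$ free coordinates, so its equilibrium matrix has full row rank. It is therefore a ground structure.

When $h_i=1$, the absolute tension times the length of each bar in linkage $i$ lies in $\frac12\mathbb Z$. For a spoke it is $|\gamma_{j,r}|(r^2+1)$, for a strut $|\gamma_{j,r}|r/2$, and for a hanger an integer. For a cable segment of slope $\sigma$ and width $w$ it is $(1+\sigma^2)w$. The first cable segment has unit tension. By moving the left supports further to the left, we can therefore make these products sum to the same integer $\Theta$ in every linkage.

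Now scale the plane by $D/\Theta$. Bar $e$ of linkage $i$ then has absolute tension times length equal to $\mu_e|q_i|$, where the numbers $\mu_e\ge0$ sum to $1$ over the linkage. All numbers used are polynomially bounded.

Given positive bar volumes $x'_e$, define $x_i$ by $1/x_i:=\sum_e\mu_e^2/x'_e$, summing over linkage $i$. By (2), the condensed stiffness of the truss is $A(x)$. The Cauchy–Schwarz inequality gives $x_i\le\sum_ex'_e$, so $x\in\mathcal X$. Conversely, any $x>0$ with $1^Tx<1$ arises by taking $x'_e:=\mu_ex_i$ when $\mu_e>0$, and $x'_e$ small when $\mu_e=0$. Taking closures shows that the attainable sets agree. Finally, unused volume can be put into the linkage of an appended member without any effect. □

### 2.2 Absorption of a graded term

The following consequence of the Cauchy–Binet formula is classical. So is its use in bounding least-squares solutions independently of the weights (see Ben-Tal and Teboulle, 1990).

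**LEMMA 2.2** (Expansion of an inverse). *Let $\Psi=\sum_\nu\lambda_\nu l_\nu l_\nu^T$, with $\lambda_\nu\ge0$, be positive definite on a Euclidean space of dimension $d$. Then $\Psi^{-1}$ is a nonnegative combination of matrices $ww^T$, where each $w\neq0$ is orthogonal to $d-1$ linearly independent vectors $l_\nu$.*

*Proof:* For every vector $e$, the Cauchy–Binet formula gives
$$(\det\Psi)\,e^T\Psi^{-1}e=\det(\Psi+ee^T)-\det\Psi=\sum_{|I|=d-1}\Big(\prod_{\nu\in I}\lambda_\nu\Big)\det[\,l_I,e\,]^2 .$$
Here $\det[\,l_I,e\,]=w_I^Te$, where $w_I$ is orthogonal to the vectors $l_\nu$, $\nu\in I$, and vanishes unless they are independent. □

We say that a quadratic form on $\mathbb R^n$ has *height* $H\ge1$ if it is a nonnegative combination of squares of linear forms with integer coefficients of absolute value at most $H$. The weights in the combination are unrestricted.

The next lemma shows that the square of a linear form with rapidly decreasing coefficients can be replaced by a diagonal form, at the price of a small change of variables. It is essential that this change be small uniformly in all the weights.

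**LEMMA 2.3** (Absorption). *For every rational subspace $\mathcal Q\subseteq\mathbb R^n$ there is a constant $\chi$ with the following property. Let $\Psi$ be a positive definite form of height $H$, let $0<\delta\le1$, and let $\xi\in\mathbb R^n$ have positive entries with*
$$\xi_{i+1}/\xi_i\le\eta:=\delta/(\chi H^n),\qquad i=1,\dots,n-1.$$
*Then there are a diagonal matrix $\Delta\succeq0$ and a linear map $T:\mathcal Q\to\mathcal Q$ with $\|T-I\|\le\delta$ such that*
$$\Psi(q)+(\xi^Tq)^2=\Psi(Tq)+(Tq)^T\Delta\,(Tq),\qquad q\in\mathcal Q.$$

*Proof:* Suppose that the coordinate $q_i$ does not vanish identically on $\mathcal Q$, and let $p$ minimize $\Psi$ on $\{q\in\mathcal Q\mid q_i=1\}$. We first show that
$$\|p\|\le\chi_0H^n,\tag{4}$$
where $\chi_0\ge1$ depends only on $\mathcal Q$ and $n$.

Regard $\Psi$ as an operator on $\mathcal Q$, and let $e$ be the projection of the $i$th unit vector onto $\mathcal Q$. Then $p=\Psi^{-1}e/(e^T\Psi^{-1}e)$. By Lemma 2.2, $p$ is a convex combination of vectors $w/w_i$ with $w_i\ne0$. Each such $w$ solves $n-1$ independent homogeneous equations with integer coefficients: a fixed system defining $\mathcal Q$, and further equations with coefficients bounded by $H$. By Cramer's rule, $w$ may be taken integral with $\|w\|\le\chi_0H^n$. Then $|w_i|\ge1$, and (4) follows.

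Set $\chi:=4n\chi_0$. We treat the coordinates in order. At step $i$, the form to be rewritten is
$$\Psi(q)+\sigma\,(q_i+h^Tq)^2,\qquad h:=(0,\dots,0,\xi_{i+1},\dots,\xi_n)^T/\xi_i,$$
where $\sigma\ge0$ and $\Psi$ is the original form plus a nonnegative diagonal form. Thus $\Psi$ still has height $H$, and $\|h\|\le2\eta$.

If $q_i$ vanishes on $\mathcal Q$, we pass directly to the next step. Otherwise, take $p$ as above for the current $\Psi$, and put
$$\omega:=\Psi(p),\qquad\beta:=\frac{\sigma}{\omega+\sigma},\qquad q':=q+\beta\,(h^Tq)\,p .$$
The minimality of $p$ gives $\Psi(q+\lambda p)=\Psi(q)+\omega(2\lambda q_i+\lambda^2)$ for $q\in\mathcal Q$. Since $q_i'=q_i+\beta h^Tq$, expansion yields
$$\Psi(q)+\sigma(q_i+h^Tq)^2=\Psi(q')+\sigma (q_i')^2+(1-\beta)\sigma\,(h^Tq)^2.\tag{5}$$

By (4), $\|h\|\|p\|\le\delta/(2n)$. Hence the map $q\mapsto q'$ is within $\delta/(2n)$ of the identity, and $h^Tq'=(1+\beta h^Tp)\,h^Tq$ with a nonzero factor. The last term of (5) is therefore a nonnegative multiple of $(h^Tq')^2$. In the variable $q'$, the right-hand side of (5) has the form required at step $i+1$.

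At step $n$ we have $h=0$, so no such term remains. The composite map $T$ satisfies $\|T-I\|\le(1+\delta/(2n))^n-1\le\delta$. □

### 2.3 Optimality of the relaxation

An instance of vertex cover is a graph together with a positive integer $s$ not exceeding its number of vertices. Deciding whether some $s$ vertices meet all edges is NP-complete (Karp, 1972). The following theorem makes no reference to a cost.

**THEOREM 2.4** (The attainable and relaxed sets are indistinguishable). *Fix a rank-one ground structure $G$ with $k$ ports, and fix $\varepsilon>0$. There is a polynomial-time algorithm that maps each instance of vertex cover to a plane truss $G'$ with $k$ ports, whose coordinates have polynomially bounded numerators and common denominator, such that $\mathcal A(G')\subseteq\mathcal R(G)$ and:*

(i) *if a cover exists, every matrix in $\mathcal R(G)$ is within $\varepsilon$ of $\mathcal A(G')$;*

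(ii) *if no cover exists, every matrix in $\mathcal A(G')$ is within $\varepsilon$ of $\mathcal A(G)$.*

*Proof:* By Proposition 2.1, it is enough to construct a rank-one structure $G'$ with polynomially bounded entries and a fixed denominator. Below, a *constant* is a quantity depending only on $G$ and $\varepsilon$; in particular, $n$ is a constant. We first select finitely many responses to be imitated, then construct $G'$, and finally verify (i) and (ii).

*Step 1: the targets.* Let $\mathcal Q:=\{q\mid Bq\in\operatorname{range}P^T\}$, and define the surjection $E:\mathcal Q\to\mathbb R^k$ by $Eq:=PBq$. For $x>0$ and an $n\times n$ matrix $W\succeq0$, define $A(x,W)\succ0$ by
$$F^TA(x,W)^{-1}F=\min\{\,\Psi(q)\mid q\in\mathcal Q,\ Eq=F\,\},\qquad\Psi(q):=\sum_iq_i^2/x_i+q^TWq.$$
If $\Psi$ is regarded as an operator on $\mathcal Q$, then
$$A(x,W)=E\,\Psi^{-1}E^T.\tag{6}$$
This matrix is continuous in $W$, and $A(x,0)=A(x)$ by (2).

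For $v_j\in\mathbb R^k$ and $c_j:=B^TP^Tv_j$, we have $c_j^Tq=v_j^TEq$. Consequently, for $\tau\ge0$,
$$A\Big(x,\sum_j\tau_jc_jc_j^T\Big)^{-1}=A(x)^{-1}+\sum_j\tau_jv_jv_j^T.\tag{7}$$

Let $0\preceq A\preceq A(\bar x)$ with $\bar x\in\mathcal X$, and let $x^\circ$ have all entries equal to $1/(2n)$. For $0<\lambda<1$, put
$$A':=(1-\lambda)A+\tfrac\lambda2A(x^\circ),\qquad x:=(1-\lambda)\bar x+\lambda x^\circ .$$
Then $x>0$ and $1^Tx<1$, and concavity gives $0\prec A'\prec A(x)$. Also $A'\to A$ as $\lambda\to0$. The matrix $(A')^{-1}-A(x)^{-1}$ can be approximated by positive combinations of matrices $vv^T$ with $v$ rational, and each $v$ can be scaled so that $B^TP^Tv$ is integral.

By (7) and the compactness of $\mathcal R(G)$, there are therefore constant integer vectors $c_1,\dots,c_J$ and finitely many *targets* $(x,\tau)$, with $x>0$, $1^Tx<1$ and $\tau\ge0$, such that each matrix in $\mathcal R(G)$ is at distance less than $\varepsilon/2$ from $A(x,\sum_j\tau_jc_jc_j^T)$ for some target. After a small perturbation, all the $\tau_j$ are positive.

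*Step 2: a weighted graph.* Let the vertex cover instance have $\nu$ edges. Form a graph $\Gamma$ with the following weighted points:

- a root $o$, of weight $(s+1)\nu-s$;
- a point for each vertex, of weight $1$, adjacent to the root;
- a point for each edge, of weight $-(s+1)$, adjacent to the points of its two ends.

Let $N$ be the sum of the absolute weights. Consider a connected set $U\ni o$ that contains $s'$ vertex points and omits $\nu'$ edge points. Its weight is $s'-s+(s+1)\nu'$. If $\nu'=0$, its vertex points form a cover. Hence, if no cover of size $s$ exists, every connected set containing $o$ has weight in $[1,N]$. If such a cover exists, some connected set $U^*\ni o$ has weight $0$.

Let $\hat\Gamma$ consist of $n$ copies of $\Gamma$ with their roots identified. For a vector $u$ indexed by the points of $\hat\Gamma$, let $a_i^Tu$ be its weighted sum over the $i$th copy, root included. We write $1_U$ for the indicator vector of a set $U$, $e_o$ for that of the root, and $|\hat\Gamma|$ for the number of points.

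*Step 3: the structure.* Let $\chi$ be the constant of Lemma 2.3 for $\mathcal Q$, rounded up to an integer. Let $\delta\in(0,1]$ be a rational constant, to be chosen in Step 5. Put $H_0:=1$ and, for $j=1,\dots,J$,
$$M_j:=\big\lceil\max\{\,2\|c_j\|_\infty,\ 4N\chi H_{j-1}^n/\delta\,\}\big\rceil,\qquad H_j:=2NM_j^n .$$
The numbers $H_j$ increase with $j$. They are polynomially bounded in $N$, since $n$ and $J$ are constants. Define matrices $Z_j$ by
$$(Z_ju)_i:=c_{j,i}\,u(o)+M_j^{\,n+1-i}\,a_i^Tu,\qquad i=1,\dots,n.$$
For every set $U$, the vector $Z_j1_U$ is integral, with entries bounded by $H_j$ in absolute value.

Let $\Lambda:=\chi_1|\hat\Gamma|H_J^2$, where the integer constant $\chi_1$ is chosen in Step 4. The coordinates of $G'$ are $y\in\mathbb R^m$ and $J$ vectors $u_1,\dots,u_J$ indexed by $\hat\Gamma$. Its ports are $Py$. Its members are:

- $n$ *principal* members, with strains $b_i^Ty-\sum_j(Z_ju_j)_i$;
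- for each $j$, a *network* consisting of a grounding member with strain $\Lambda u_j(v)$ for each point $v$, and a member with strain $\Lambda(u_j(v)-u_j(v'))$ for each edge $vv'$ of $\hat\Gamma$.

Consider a design of $G'$, with principal volumes $x$ and network stiffness matrices $L_1,\dots,L_J$. Taking all $u_j=0$ in (1) shows that its condensed stiffness is at most $A(x)$. Thus $\mathcal A(G')\subseteq\mathcal R(G)$.

Suppose that $x>0$ and all $L_j\succ0$. If the principal forces are $q$, equilibrium requires that $Bq=P^TF$ and that network $j$ carry the load $Z_j^Tq$. Minimizing over the network forces in (2), we find that the condensed stiffness is
$$A\Big(x,\sum_jW_j\Big),\qquad W_j:=Z_jL_j^{-1}Z_j^T.\tag{8}$$

*Step 4: proof of* (i). Let $\hat U$ be the union of the $n$ copies of $U^*$. It is connected, and $Z_j1_{\hat U}=c_j$.

Given a target $(x,\tau)$, use $x$ for the principal volumes. In network $j$, give volume $1/(\tau_j\Lambda^2)$ to the grounding member of the root. Give volume $1/\Lambda$ to the edges of a spanning tree of $\hat U$ and to the grounding members of the points outside $\hat U$. All other volumes are zero.

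The strains of the members used in a network, divided by $\Lambda$, form a basis of linear forms. In the dual basis, the root member corresponds to $1_{\hat U}$. Every other member corresponds, up to sign, to the indicator vector of a subtree or of a point. Hence
$$L_j^{-1}=\tau_j1_{\hat U}1_{\hat U}^T+\Lambda^{-1}\sum_U1_U1_U^T,$$
where the sum has $|\hat\Gamma|-1$ terms. It follows that
$$\|W_j-\tau_jc_jc_j^T\|\le|\hat\Gamma|\,nH_J^2/\Lambda=n/\chi_1 .$$
The networks use a total volume of at most $\sum_j(1+1/\tau_j)/\chi_1$.

There are finitely many targets. For a large constant $\chi_1$, each of these designs is therefore feasible, and (8) is within $\varepsilon/2$ of $A(x,\sum_j\tau_jc_jc_j^T)$. This proves (i).

*Step 5: proof of* (ii). By continuity, it suffices to consider a design in which all volumes are positive.

View the members of a network as the edges of $\hat\Gamma$ augmented by a ground point. Any $|\hat\Gamma|-1$ independent members form a spanning forest with two components. A vector that strains none of them is a multiple of $1_U$, where $U$ is the component not containing the ground. Lemma 2.2 gives
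$$L_j^{-1}=\sum_{U\text{ connected}}\lambda_{j,U}\,1_U1_U^T,\qquad\lambda_{j,U}\ge0.\tag{9}$$
In particular, the form $q^TW_jq$ has height $H_j$.

Next, consider the matrix
$$L_j^{-1}-\frac{L_j^{-1}e_oe_o^TL_j^{-1}}{e_o^TL_j^{-1}e_o}.$$
It vanishes in the row and column of the root. Its remaining part is the inverse of the matrix obtained from $L_j$ by deleting that row and column. It is therefore positive semi-definite and block diagonal, with one block for each copy of $\Gamma$. Since row $i$ of $Z_j$ is supported on copy $i$, we obtain
$$W_j=\Delta_j+\xi_j\xi_j^T,$$
where $\Delta_j\succeq0$ is diagonal and $\xi_j$ is a positive multiple of $Z_jL_j^{-1}e_o$.

By (9), $L_j^{-1}e_o$ is a positive multiple of a convex combination of vectors $1_U$, with $U$ connected and $o\in U$. Such a set meets each copy of $\Gamma$ in a connected set containing the root. As no cover exists, Step 2 shows that $\xi_j$ is a positive multiple of a vector with entries
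$$c_{j,i}+M_j^{\,n+1-i}\theta_i,\qquad1\le\theta_i\le N.$$
The $i$th entry lies between $\frac12M_j^{\,n+1-i}$ and $2NM_j^{\,n+1-i}$. Thus $\xi_j>0$ and
$$\xi_{j,i+1}/\xi_{j,i}\le4N/M_j\le\delta/(\chi H_{j-1}^n).\tag{10}$$

We now rewrite $\Psi(q)=\sum_iq_i^2/x_i+\sum_jq^TW_jq$ on $\mathcal Q$, removing $W_J,W_{J-1},\dots,W_1$ in this order. When $W_j$ is to be removed, the form is a positive diagonal form plus $W_1+\dots+W_j$. Apart from the term $\xi_j\xi_j^T$, it is positive definite and has height $H_{j-1}$. By (10), Lemma 2.3 replaces that term by a nonnegative diagonal one, after a change of variables within $\delta$ of the identity. After $J$ steps,
$$\Psi(q)=\sum_id_i\,(Tq)_i^2\quad\text{on }\mathcal Q,\qquad d_i\ge1/x_i,\qquad\|T-I\|\le(1+\delta)^J-1 .$$

Put $\hat x_i:=1/d_i$. Then $0<\hat x\le x$, so $\hat x\in\mathcal X$. Let $\hat\Psi$ be the operator on $\mathcal Q$ of the form $\sum_id_iq_i^2$. Since $d_i\ge1$, we have $\|\hat\Psi^{-1}\|\le1$. For small $\delta$ the map $T$ is invertible, and (6) gives
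$$A\Big(x,\sum_jW_j\Big)=E\,T^{-1}\hat\Psi^{-1}T^{-T}E^T,\qquad A(\hat x)=E\,\hat\Psi^{-1}E^T .$$
These matrices differ by at most $\|E\|^2\big(2\|T^{-1}-I\|+\|T^{-1}-I\|^2\big)$. This is at most $\varepsilon$ for a sufficiently small constant $\delta$, which proves (ii). □

**COROLLARY 2.5** (Every relaxation gap is NP-hard). *Let $\Phi$ be a criterion, and suppose that some rank-one ground structure $G$ satisfies*
$$\operatorname{rel}(G)<t_0<t_1<\operatorname{opt}(G).\tag{11}$$
*Then it is strongly NP-hard to distinguish plane trusses with $\operatorname{opt}<t_0$ from plane trusses with $\operatorname{opt}>t_1$.*

*Proof:* The set $\{\Phi>t_1\}$ is open in the positive semi-definite cone and contains the compact set $\mathcal A(G)$. It therefore contains the closed $\varepsilon$-neighbourhood of $\mathcal A(G)$ in that cone for small $\varepsilon$. For small $\varepsilon$, the set $\{\Phi<t_0\}$ contains the closed $\varepsilon$-ball around some positive definite matrix in $\mathcal R(G)$. Apply Theorem 2.4. □

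Thus, unless P = NP, no lower bound computable in polynomial time can exceed $t_0$ on all trusses whose optimal value exceeds $t_1$. When a cover exists, continuity shows that a cost below $t_0$ is achieved by a strictly positive design. The hardness therefore persists if zero volumes are forbidden.

## 3 Algorithms

In this section we match Corollary 2.5 with algorithms. We consider criteria expressed through the *flexibility matrix* $S=A^{-1}$:
$$\Phi(A):=\varphi(A^{-1})\ \text{ if }A\succ0,\qquad\Phi(A):=+\infty\ \text{ otherwise}.\tag{12}$$
This is a criterion whenever $\varphi$ is continuous and has bounded lower level sets on the positive semi-definite cone. Problem (3) has this form when there is no contact and the loads span $\mathbb R^k$, with
$$\varphi(S)=\sum_\ell\pi_\ell f(SF_\ell).\tag{13}$$

### 3.1 Convex costs

**ASSUMPTION 3.1** (Convex cost). *The function $\varphi$ is real-valued and convex on the symmetric $k\times k$ matrices, $\varphi(0)=0$, and $\varphi(S)>0$ for every nonzero $S\succeq0$. It can be evaluated at rational points in time polynomial in the encoding length and the number of digits required.*

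Convexity gives a constant $c>0$ such that $\varphi(S)\ge c\operatorname{tr}S$ whenever $S\succeq0$ and $\operatorname{tr}S\ge1$. Hence (12) is a criterion.

For rational data and spanning loads, (13) satisfies the assumption if $f$ is convex and efficiently computable, with $f(0)=0<f(z)$ for $z\ne0$. The expectation may also be replaced by a worst case or a conditional value-at-risk. The assumption does not make the problem convex in $x$.

Define
$$\rho(\varphi):=\sup\Big\{\frac{\varphi(S)}{\varphi(S')}\ \Big|\ 0\prec S\preceq S'\Big\}\in[1,\infty].\tag{14}$$
This is the largest factor by which a stiffer response can cost more than a softer one.

**THEOREM 3.2** (Exact approximation threshold). *Let $\Phi$ be given by (12), let Assumption 3.1 hold, and write $\rho:=\rho(\varphi)$.*

(i) *If $\rho<\infty$, then for every ground structure $G$ and every $\delta>0$, a design of cost at most $\rho\operatorname{opt}(G)+\delta$ can be computed in time polynomial in the size of $G$ and $\log(1/\delta)$.*

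(ii) *For every $\gamma$ with $1\le\gamma<\rho$, there are constants $t_0>0$ and $t_1>\gamma t_0$ such that it is strongly NP-hard to distinguish plane trusses with $\operatorname{opt}<t_0$ from plane trusses with $\operatorname{opt}>t_1$.*

*Hence, unless P = NP, the factor $\rho$ in* (i) *cannot be decreased, and the problem is solvable to arbitrary accuracy in polynomial time if and only if $0\preceq S\preceq S'$ implies $\varphi(S)\le\varphi(S')$.*

*Proof:* (i) Consider the convex program
$$\underset{x\in\mathcal X,\ S}{\text{minimize}}\quad\varphi(S)\qquad\text{subject to}\quad\begin{bmatrix}K(x)&P^T\\P&S\end{bmatrix}\succeq0.\tag{15}$$
By (1), the matrix inequality says that $z^TA(x)z-2F^Tz+F^TSF\ge0$ for all $z$ and $F$. This is equivalent to $A(x)\succ0$ and $S\succeq A(x)^{-1}$. The optimal value of (15) is therefore $\operatorname{rel}(G)\le\operatorname{opt}(G)$. If $(x,S)$ is feasible and optimal to within $\delta/\rho$, then
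$$\Phi(A(x))=\varphi(A(x)^{-1})\le\rho\,\varphi(S)\le\rho\operatorname{opt}(G)+\delta .$$

Such a point can be found by the ellipsoid method. This method minimizes an efficiently computable convex function over a convex body to any prescribed accuracy in polynomial time, given a membership test and inner and outer balls of polynomial encoding length (Grötschel et al., 1988, Theorem 4.3.13).

Here, membership is a test of positive semi-definiteness. With $x^\circ_i=1/(2n)$, the feasible set contains the ball of radius $1/(4n)$ around $(x^\circ,\,2A(x^\circ)^{-1}+I)$. The linear growth of $\varphi$ allows us to add a bound on $\operatorname{tr}S$, of polynomial encoding length, that cuts off neither this ball nor an optimal point. A nearly feasible output is made feasible by a small move towards the centre of the ball.

(ii) Choose $0\prec S\prec S'$ with $\varphi(S)>\gamma\varphi(S')$. Then choose $t_0>\varphi(S')$ and $t_1<\varphi(S)$ with $t_1>\gamma t_0$. We construct a structure with $k$ members whose optimal flexibility is $S$.

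Let $Y$ be a subgradient of $\varphi$ at $S$, so that $\operatorname{tr}(YS)\ge\varphi(S)-\varphi(0)>0$. Every symmetric matrix has constant diagonal in some orthonormal basis: choose a unit vector on which its quadratic form equals the mean eigenvalue, and continue in the orthogonal complement. Let $o_1,\dots,o_k$ be such a basis for $S^{1/2}YS^{1/2}$, and put $w_i:=S^{1/2}o_i/\sqrt k$. Then
$$k\sum_iw_iw_i^T=S,\qquad w_i^TYw_i=\operatorname{tr}(YS)/k^2 .$$

Take $m=n=k$, and let $b_1,\dots,b_k$ be the basis dual to $w_1,\dots,w_k$. A design with a zero volume has infinite cost. For $x>0$ we have $A(x)^{-1}=\sum_iw_iw_i^T/x_i$, which equals $S$ at the uniform design $\bar x_i=1/k$. Since $\sum_i1/x_i\ge k^2$ for positive $x\in\mathcal X$,
$$\varphi(A(x)^{-1})\ge\varphi(S)+\operatorname{tr}(YS)\Big(k^{-2}\sum_i1/x_i-1\Big)\ge\varphi(S).$$

Thus all designs cost more than $t_1$, while $(S')^{-1}\prec A(\bar x)$. Both properties survive a small perturbation of the $b_i$ to rational vectors; the first does so because $\{\Phi>t_1\}$ is open and $\mathcal X$ is compact. The perturbed structure satisfies (11), and Corollary 2.5 applies. □

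**REMARK 3.3** (Random materials). The guarantee in (i) extends to matrices $K_i$ with finitely many realizations, provided that the objective is the average of $\varphi$ over them. This is the case in (13) when the material is independent of the load. One uses a separate matrix $S$ in (15) for each realization. Since (ii) is inherited from the deterministic case, the threshold remains $\rho(\varphi)$. □

### 3.2 General costs

Without convexity, the relaxation still determines which values can be separated efficiently, up to an arbitrarily small slack.

**THEOREM 3.4** (Dichotomy). *Let $\Phi$ be given by (12), where $\varphi$ is continuous and has bounded lower level sets on the positive semi-definite cone. Let $t_0<t_1$. If some rank-one ground structure satisfies (11), then distinguishing $\operatorname{opt}<t_0$ from $\operatorname{opt}>t_1$ is strongly NP-hard for plane trusses. Otherwise, for every $t<t_0$, a polynomial-time algorithm distinguishes $\operatorname{opt}\le t$ from $\operatorname{opt}>t_1$ for all rank-one ground structures.*

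*Proof:* The first case is Corollary 2.5. In the second, for each $S\succeq0$ with $\varphi(S)\le t$, choose a rational $S'\succ S$ with $\varphi(S')<t_0$. By compactness, there are finitely many of these matrices, say $S_1,\dots,S_r$, and a number $\eta\in(0,1)$, such that every such $S$ satisfies $S\preceq(1-\eta)S_h$ for some $h$. These data do not depend on the input.

Given $G$, use the ellipsoid method to compute
$$V_h:=\min\{\,1^Tx\mid x\ge0,\ K(x)\succeq P^TS_h^{-1}P\,\},\qquad h=1,\dots,r,$$
to within $\eta/3$. If $\operatorname{opt}(G)\le t$, scaling an optimal design by $1-\eta$ shows that some $V_h\le1-\eta$. If some $V_h\le1$, then $S_h^{-1}\in\mathcal R(G)$, so $\operatorname{rel}(G)<t_0$ and, by hypothesis, $\operatorname{opt}(G)\le t_1$. Thus $\operatorname{opt}(G)>t_1$ forces all $V_h>1$, and the two cases are separated. □

## 4 Two explicit cases

We finally evaluate the threshold for problem (3) without contact conditions.

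### 4.1 The mean-square displacement

Let $f(z):=z^TQz$, and let $\Sigma:=\sum_\ell\pi_\ell F_\ell F_\ell^T$ be the second-moment matrix of the load. Then (13) becomes $\varphi(S)=\operatorname{tr}(SQS\Sigma)$.

**THEOREM 4.1** (Threshold for quadratic costs). *Let $Q$ and $\Sigma$ be rational and positive definite, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $Q^{-1}\Sigma$. Then Theorem 3.2 holds with*
$$\rho=\frac{(1+\sqrt\kappa)^4}{8\sqrt\kappa\,(1+\kappa)} .$$
*In particular, unless P = NP, the contact-free problem is solvable to arbitrary accuracy in polynomial time if and only if $\Sigma$ is proportional to $Q$.*

*Proof:* Let $\lambda_1^2,\dots,\lambda_k^2$ be the eigenvalues of $Q^{-1}\Sigma$, with $\lambda_i>0$. There is an invertible $R$ such that $R^TQR=\operatorname{diag}(1/\lambda_i)$ and $R^T\Sigma R=\operatorname{diag}(\lambda_i)$. The substitution $S\mapsto RSR^T$ preserves the semi-definite order and transforms the cost into
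$$\varphi(S)=\sum_{i,j}\mu_{ij}S_{ij}^2,\qquad\mu_{ij}:=\frac12\Big(\frac{\lambda_i}{\lambda_j}+\frac{\lambda_j}{\lambda_i}\Big)\in[1,\mu],\qquad\mu:=\frac{1+\kappa}{2\sqrt\kappa}.$$
So Assumption 3.1 holds. The asserted value of $\rho$ equals $(1+\mu)^2/(4\mu)$.

Put $\psi(S):=\sum_{i,j}S_{ij}^2/\mu_{ij}$. From $\mu_{ij}+\mu/\mu_{ij}\le1+\mu$ we get $\varphi(S)+\mu\psi(S)\le(1+\mu)\operatorname{tr}S^2$, and hence Kantorovich's inequality
$$\varphi(S)\psi(S)\le\frac{(1+\mu)^2}{4\mu}\,(\operatorname{tr}S^2)^2 .$$
If $0\prec S\preceq S'$, then $\operatorname{tr}S^2\le\operatorname{tr}SS'$. By the Cauchy–Schwarz inequality, $(\operatorname{tr}SS')^2\le\psi(S)\varphi(S')$. Combining these inequalities gives $\rho\le(1+\mu)^2/(4\mu)$.

For the converse we may assume that $\kappa>1$. On the two coordinates with extreme $\lambda_i$, take
$$S=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad S'=S+\frac{\mu-1}{\mu+1}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}=\frac2{1+\mu}\begin{bmatrix}\mu&1\\1&\mu\end{bmatrix},$$
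with zeros elsewhere. Then $\varphi(S)=2(1+\mu)$ and $\varphi(S')=8\mu/(1+\mu)$, and their ratio is $(1+\mu)^2/(4\mu)$. Adding $\eta I$ to both matrices and letting $\eta\to0$ completes the proof. □

As an illustration, let one node of a plane truss carry a unit downward force and a zero-mean horizontal force with standard deviation $\sigma>0$. The threshold for minimizing the mean-square displacement of that node is $(1+\sigma)^4/(8\sigma(1+\sigma^2))$:

| $\sigma$ | $1$ | $1/2$ | $1/3$ | $1/10$ | $\sigma\to0$ |
|---|---|---|---|---|---|
| $\rho$ | $1$ | $81/80$ | $16/15$ | $14641/8080\approx1.81$ | $\sim1/(8\sigma)$ |

For $\sigma=1/2$, a single convex program thus gives a design within $1.25\%$ of the global optimum on every ground structure, and any better guarantee is NP-hard.

### 4.2 Loads that do not span the ports

The divergence of the threshold as $\sigma\to0$ is not special to quadratic costs.

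**PROPOSITION 4.2** (No constant ratio). *Consider (3) without contact, with $f$ nonnegative, continuous and coercive. Suppose that the loads are not all zero and do not span $\mathbb R^k$. Then there is a $t_0>0$ such that, for every $t_1>t_0$, it is strongly NP-hard to distinguish plane trusses with $\operatorname{opt}<t_0$ from plane trusses with $\operatorname{opt}>t_1$.*

*Proof:* Say $F_1\ne0$. Choose a unit vector $u$ orthogonal to all the loads, and a basis $v_1,\dots,v_k$ with $v_i^TF_1=1$. For large $\lambda$, the vectors $w_i:=v_i+\lambda u$ form a basis, since their determinant is affine in $\lambda$ and nonzero at $\lambda=0$. Take $m=n=k$, and let $b_1,\dots,b_k$ be the dual basis.

Since $F_1=\sum_ib_i$, an equilibrium under $F_1$ requires $x>0$. The displacement is then $\sum_iw_i/x_i$, whose norm is at least $\lambda-\max_i\|v_i\|$. By coercivity, the optimal value tends to infinity with $\lambda$.

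At the uniform design, the flexibility satisfies
$$k\sum_iw_iw_i^T\prec S':=I+2k\sum_iv_iv_i^T+2k^2\lambda^2uu^T .$$
The vectors $S'F_\ell$ do not depend on $\lambda$. We may therefore fix $t_0>\sum_\ell\pi_\ell f(S'F_\ell)$ independently of $\lambda$. Given $t_1$, choose $\lambda$ large and perturb the $b_i$ to rational vectors, as in the proof of Theorem 3.2. Then (11) holds, and Corollary 2.5 applies. □

**REMARK 4.3** (Scope). Corollary 2.5 covers contact at the ports, but we have not evaluated the resulting threshold in that case. The hard trusses have crossing bars and many supports, and we make no hardness claim for regular grids or for costs that involve every node. In particular, the numerical example of Christiansen et al. (2001), which has a contact node and measures all displacements, is not itself an instance of Theorem 4.1. □
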